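\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\lb}{\lambda}
\newcommand{\inorm}[1]{\Vert #1\Vert_\infty}
\newcommand{\tvnorm}[1]{\Vert #1\Vert_{tv}}
\newcommand{\hnorm}[1]{\Vert #1\Vert_{H_1}}

\title{\textbf{A short proof of the total stability of kernel methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A support vector machine depends on a probability measure $\rP$, a regularization
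parameter $\lb$, and a kernel $k$. For convex, Lipschitz continuous and smooth
losses, Christmann, Xiang, and Zhou showed that this dependence is Lipschitz
continuous in the supremum norm when $\lb$ exceeds a threshold. Their proof changes
$\rP$, $\lb$, and $k$ one after another and needs a different argument for each.
We treat all three changes by a single estimate. It uses only the first order
condition for a minimum, the Riesz representation theorem, and the monotonicity of
the derivative of the loss. The original constants are recovered, and the estimate
remains valid below the threshold, for every $\lb>0$. The same proof applies to
pairwise learning.
\end{abstract}

\noindent{\bf Key words and phrases.} Support vector machine; total stability;
kernel perturbation; regularization; pairwise learning.

\noindent{\bf AMS Subject Classification Numbers.} 68Q32, 62G35, 46E22.

\section{Introduction}\label{intro}

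Support vector machines (SVMs) in the wide sense minimize a convex risk plus a
quadratic penalty over a reproducing kernel Hilbert space (RKHS), see e.g.\
\citet{SS2002} and \citet{SC2008}. Their sensitivity to the data or to the
distribution was studied by \citet{BE2002} and \citet{CVS2009}, among many others,
their sensitivity to the regularization parameter by \citet{YZ2007}, and their
sensitivity to the kernel by \citet{CMT2010} and \citet{RBHT2012}.
\citet{CXZ2018} let all three vary together and called the resulting property
\emph{total stability}. Their main theorem, Theorem 2.7 of that paper, states for
smooth convex Lipschitz losses that
\begin{equation}\label{intro.bound}
\inorm{f_{\rP_1,\lb_1,k_1}-f_{\rP_2,\lb_2,k_2}}
\le c_1\tvnorm{\rP_1-\rP_2}+c_2|\lb_1-\lb_2|+c_3\inorm{k_1-k_2}
\end{equation}
with explicit constants, provided that $\lb_1$ and $\lb_2$ exceed a threshold $r$.
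\citet{KC2022} dispensed with the threshold and with smoothness. Their bound has an
additional term of order $\inorm{k_1-k_2}^{1/2}$ and therefore does not imply
(\ref{intro.bound}).

The original proof of (\ref{intro.bound}) is the only one known to us. It passes
through two intermediate SVMs. The change of $\rP$ is handled by a stability
inequality for Bochner integrals quoted from \citet{CVS2009}. The change of $\lb$
requires a separate theorem, which compares the risks and the norms of two
minimizers. For the change of $k$, the unknown distance is bounded in terms of
itself and absorbed into the left hand side, which is possible only above the
threshold. Applying this absorption to all three changes at once would not prove the
theorem, because $c_1$ and $c_2$ would then blow up at the threshold.

The purpose of this note is to replace these three arguments by one. Write $f_1,f_2$
for the two SVMs, and let $g$ be the function which has the coefficients of $f_2$
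but is built from the kernel $k_1$. Then $g$ is uniformly close to $f_2$. It also
lies in the same RKHS as $f_1$, and one application of monotonicity bounds $g-f_1$.
No intermediate SVM and no earlier stability result is needed. Nothing is absorbed,
so we obtain a bound of the form (\ref{intro.bound}) for \emph{all}
$\lb_1,\lb_2>0$. A result without the threshold was asked for by
\citet[Section 5]{CXZ2018}; to our knowledge, one that stays linear in
$\inorm{k_1-k_2}$ is new for this class of losses.

Both ingredients have been used before. \citet{RBHT2012} carry the coefficients of an
empirical SVM over to a nearby kernel; they then compare values of the regularized
risk, which costs a square root. Monotonicity of the derivative is the standard tool
for stability within one RKHS, see e.g.\ \citet[Theorem 12.4]{SS2002}, and
\citet{CXZ2018} use it for nested RKHSs. Our contribution is the observation that
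the two together prove the whole theorem.

Section \ref{svm} states the results for SVMs and Section \ref{pair} those for
pairwise learning. Section \ref{examples} shows by examples what cannot be improved,
and Section \ref{discussion} concludes. The proofs are collected in the appendix.
The complete proof of (\ref{intro.bound}) consists of Appendix A and the first two
proofs of Appendix B.

\section{Results for SVMs}\label{svm}

Our setting contains that of \citet{CXZ2018}, where $\cX$ is a complete separable
metric space and the kernels are continuous. Throughout, $j\in\{1,2\}$.

\begin{assumption}\label{ass.kernel}
$\cX$ is a measurable space, $\cY\subset\R$ is closed, and $\rP_1,\rP_2$ are
probability measures on $\cX\times\cY$. The kernels $k_1,k_2$ on $\cX$ are
measurable, have RKHSs $H_1,H_2$, and satisfy
$\kappa:=\max_j\sup_{x\in\cX}\sqrt{k_j(x,x)}\in(0,\infty)$.
\end{assumption}

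Every $u\in H_j$ is then measurable, and the reproducing property
$u(x)=\langle u,k_j(\cdot,x)\rangle_{H_j}$ gives
\begin{equation}\label{embed}
\inorm{u}\le\kappa\Vert u\Vert_{H_j}.
\end{equation}

\begin{assumption}\label{ass.loss}
The loss $L:\cX\times\cY\times\R\to[0,\infty)$ is measurable. The functions
$L(x,y,\cdot)$ are convex and have a common Lipschitz constant
$|L|_1\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass.smooth}
The functions $L(x,y,\cdot)$ are differentiable, and their derivatives
$L'(x,y,\cdot)$ have a common Lipschitz constant $|L'|_1\in(0,\infty)$.
\end{assumption}

For $\lb_j>0$, the SVM is
\begin{equation}\label{def.svm}
f_j:=f_{\rP_j,\lb_j,k_j}:=\arg\min_{f\in H_j}
\Bigl(\int\bigl(L(x,y,f(x))-L(x,y,0)\bigr)\,d\rP_j(x,y)
+\lb_j\Vert f\Vert_{H_j}^2\Bigr).
\end{equation}
The shift by $L(x,y,0)$ makes the integrand bounded, so no moment condition is
needed. By (\ref{embed}), the integral is a convex Lipschitz function of $f\in H_j$.
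The objective is thus continuous, strictly convex and coercive, and has exactly one
minimizer.

We measure the perturbations by
\[
\inorm{k_1-k_2}:=\sup_{x,x'\in\cX}|k_1(x,x')-k_2(x,x')|,\qquad
\tvnorm{\rP_1-\rP_2}:=\sup_{A}|\rP_1(A)-\rP_2(A)|,
\]
where $A$ runs through the measurable sets. The other common normalization of total
variation is twice as large, so our bounds hold for it as well. The measures and the
regularization parameters enter through
\[
\Delta:=\frac{\tvnorm{\rP_1-\rP_2}}{\lb_1}+\frac{|\lb_1-\lb_2|}{2\lb_1\lb_2}\,.
\]

\begin{theorem}\label{thm.main}
Suppose that Assumptions \ref{ass.kernel}, \ref{ass.loss}, and \ref{ass.smooth}
hold, and put $r:=\frac12\kappa^2|L'|_1$. Then, for all $\lb_1,\lb_2>0$,
\begin{equation}\label{main}
\inorm{f_1-f_2}\le\kappa^2|L|_1\,\Delta
+\frac{|L|_1}{2\lb_2}\Bigl(1+\frac{r}{\lb_1}\Bigr)\inorm{k_1-k_2}.
\end{equation}
\end{theorem}

Above the threshold, this gives the total stability theorem with its original
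constants.

\begin{corollary}[{\citealp[Theorem 2.7]{CXZ2018}}]\label{cor.cxz}
If, in addition, $\min\{\lb_1,\lb_2\}>r$, then (\ref{intro.bound}) holds with
\[
c_1=\frac{2|L|_1}{|L'|_1},\qquad
c_2=\frac{4|L|_1}{\kappa^2|L'|_1^2},\qquad
c_3=\frac{|L|_1}{2(\min\{\lb_1,\lb_2\}-r)}\,.
\]
\end{corollary}

\begin{remark}\label{rem.sharp}
The factor $1+r/\lb_1$ in (\ref{main}) may be replaced by
$1+\frac12\sqrt{r/\lb_1}$, which is smaller when $\lb_1<4r$.
\end{remark}

If the RKHSs are nested, then $f_1-f_2$ can also be measured in a Hilbert space
norm. A variant of the proof covers this case and needs no differentiability.

\begin{theorem}\label{thm.nested}
Suppose that Assumptions \ref{ass.kernel} and \ref{ass.loss} hold and that
$H_2\subseteq H_1$. Put $\eta:=\sup_{x\in\cX}\hnorm{k_1(\cdot,x)-k_2(\cdot,x)}$.
Then, for all $\lb_1,\lb_2>0$,
\[
\hnorm{f_1-f_2}\le\kappa|L|_1\,\Delta+\frac{|L|_1}{2\lb_2}\,\eta .
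\]
\end{theorem}

This contains Theorem 2.10 of \citet{CXZ2018}. There, a non-differentiable loss has
to be margin-based or distance-based, and it is treated by smoothing and weak
compactness.

\section{Results for pairwise learning}\label{pair}

A pairwise loss $L(x,y,\tilde x,\tilde y,t,\tilde t)$ evaluates two predictions
jointly. We call a function of these six arguments \emph{separately Lipschitz} with
constant $c$ if it changes by at most $c(|t-s|+|\tilde t-\tilde s|)$ when
$(t,\tilde t)$ is replaced by $(s,\tilde s)$.

\begin{assumption}\label{ass.pair}
The loss $L:(\cX\times\cY)^2\times\R^2\to[0,\infty)$ is measurable, convex in
$(t,\tilde t)$, and separately Lipschitz with smallest constant $|L|_1$.
\end{assumption}

In this section, $f_j$ is defined as in (\ref{def.svm}), with the integral of
$L(x,y,\tilde x,\tilde y,f(x),f(\tilde x))-L(x,y,\tilde x,\tilde y,0,0)$ with
respect to $\rP_j\otimes\rP_j$ as the first term. We put
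$\tilde\Delta:=\Delta+\tvnorm{\rP_1-\rP_2}/\lb_1$.

\begin{theorem}\label{thm.pair}
Suppose that Assumptions \ref{ass.kernel} and \ref{ass.pair} hold, and let
$\lb_1,\lb_2>0$.
\begin{enumerate}
\item[(i)] If $L$ is differentiable in $(t,\tilde t)$, and the partial derivatives
$D_5L$ and $D_6L$ are separately Lipschitz with constants whose sum is $d_L>0$, then
\[
\inorm{f_1-f_2}\le2\kappa^2|L|_1\,\tilde\Delta
+\frac{|L|_1}{\lb_2}\Bigl(1+\frac{\kappa^2d_L}{\lb_1}\Bigr)\inorm{k_1-k_2}.
\]
\item[(ii)] If $H_2\subseteq H_1$, then
$\hnorm{f_1-f_2}\le2\kappa|L|_1\tilde\Delta+|L|_1\eta/\lb_2$, with $\eta$ as in
Theorem \ref{thm.nested}.
\end{enumerate}
\end{theorem}

\citet{CXZ2018} state their constants in terms of a common bound $c_{L,1}$ on
$|D_5L|$ and $|D_6L|$. Since $|L|_1\le c_{L,1}$, part (ii) contains their
Theorem 3.5. For $\min\{\lb_1,\lb_2\}>\kappa^2d_L$, part (i) gives
(\ref{intro.bound}) with the constants
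\[
\frac{4c_{L,1}}{d_L},\qquad\frac{|L|_1}{\kappa^2d_L^2},\qquad
\frac{c_{L,1}}{\min\{\lb_1,\lb_2\}-\kappa^2d_L}\,.
\]
This is their Theorem 3.3 in the form which their proof yields. The arXiv version
prints the second constant as $|L|_1/d_L$. That must be a misprint: passing from
$(\lb_j,k_j)$ to $(c\lb_j,ck_j)$ with a small $c>0$ preserves $f_j$ and the
hypothesis, but multiplies $|\lb_1-\lb_2|$ by $c$.

\section{Examples}\label{examples}

Two points suffice to test the kernel term. Let $\cX=\{0,1\}$, $\cY=\R$,
$0<\delta\le\frac12$, and
\[
k_j(0,0)=1,\qquad k_j(0,1)=k_j(1,0)=\delta,\qquad k_j(1,1)=j\delta^2 .
\]
These are kernels with $\kappa=1$ and $\inorm{k_1-k_2}=\delta^2$. Let $\rP_1=\rP_2$
be the Dirac measure at $(1,y)$, and let $\lb_1=\lb_2=\lb$. Orthogonal projection
onto the span of $k_j(\cdot,1)$ preserves the value at $1$ and does not increase the
norm. Hence $f_j=\alpha_jk_j(\cdot,1)$, where $\alpha_j$ minimizes
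$\alpha\mapsto L(1,y,j\delta^2\alpha)+\lb j\delta^2\alpha^2$, and
$f_1(0)-f_2(0)=(\alpha_1-\alpha_2)\delta$.

First take $L(x,y,t)=|y-t|$, $y=\delta^2$, and $\lb=\frac12$. The function to be
minimized is $\delta^2(|1-j\alpha|+j\alpha^2/2)$, so $\alpha_j=1/j$ and
\[
\inorm{f_1-f_2}\ge\tfrac12\inorm{k_1-k_2}^{1/2}.
\]
Thus no linear bound holds without Assumption \ref{ass.smooth}, and the square root
of \citet{KC2022} is unavoidable for their class of losses.

Next take Huber's loss, which equals $(y-t)^2/2$ for $|y-t|\le1$ and
$|y-t|-\frac12$ otherwise, so that $|L|_1=|L'|_1=1$. Let $y=1$ and $\lb=\delta^2$.
The derivative in $\alpha$ vanishes at $\alpha_j=1/((j+2)\lb)$, where the residual
is $2/(j+2)<1$. Therefore
\[
\inorm{f_1-f_2}\ge\frac{\delta}{12\lb}=\frac{1}{12}\,\lb^{-3/2}\inorm{k_1-k_2}.
\]
The kernel coefficient from Remark \ref{rem.sharp} is of order $\lb^{-3/2}$ as
$\lb\to0$, so this order is optimal.

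\section{Discussion}\label{discussion}

The obstacle to comparing two SVMs with different kernels is that they lie in
different Hilbert spaces. Once one of them has been carried over to the space of the
other, the changes of $\rP$, $\lb$, and $k$ all become error terms in the same first
order condition. The threshold on $\lb$ then turns out to be unnecessary for a
linear bound, whereas smoothness of the loss cannot be dropped. We have not tried to
find the best numerical constants, and we have not considered the $L_p$-bounds or
the localized SVMs of \citet{KC2022}.

\section{Appendix}

\subsection{Appendix A: Some tools}

We write $L_f$ and $L'_f$ for the functions $(x,y)\mapsto L(x,y,f(x))$ and
$(x,y)\mapsto L'(x,y,f(x))$, and regard functions of $x$ as functions of $(x,y)$.
Note that $|L'_f|\le|L|_1$.

Put $\mu_j:=\rP_j/(2\lb_j)$. Since
$\mu_1-\mu_2=\frac{1}{2\lb_1}(\rP_1-\rP_2)+\frac{\lb_2-\lb_1}{2\lb_1\lb_2}\rP_2$ and
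$|\rP_1-\rP_2|$ has mass $2\tvnorm{\rP_1-\rP_2}$, every bounded measurable $h$
satisfies
\begin{equation}\label{mass}
\Bigl|\int h\,d(\mu_1-\mu_2)\Bigr|\le\Delta\inorm{h}.
\end{equation}

Let $L$ be differentiable and $u\in H_j$. Evaluate the objective in (\ref{def.svm})
at $f_j+tu$ and differentiate at its minimum $t=0$. This may be done under the
integral, as the difference quotients are bounded by $|L|_1\inorm{u}$. We obtain the
first order condition
\begin{equation}\label{foc}
\langle f_j,u\rangle_{H_j}=-\int L'_{f_j}u\,d\mu_j,\qquad u\in H_j.
\end{equation}

\subsection{Appendix B: Proofs for Section \ref{svm}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.main}}]
By (\ref{embed}), the right hand side of (\ref{foc}) for $j=2$ also defines a
bounded linear functional on $H_1$. The Riesz representation theorem gives
$g\in H_1$ with
\begin{equation}\label{def.g}
\langle g,u\rangle_{H_1}=-\int L'_{f_2}u\,d\mu_2,\qquad u\in H_1.
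\end{equation}
Taking $u=k_1(\cdot,x')$ in (\ref{def.g}) and $u=k_2(\cdot,x')$ in (\ref{foc}), we
get
\begin{equation}\label{close}
\inorm{g-f_2}
=\sup_{x'\in\cX}\Bigl|\int L'_{f_2}\,\bigl(k_2(\cdot,x')-k_1(\cdot,x')\bigr)
\,d\mu_2\Bigr|
\le\frac{|L|_1}{2\lb_2}\inorm{k_1-k_2}.
\end{equation}
Now take $u:=g-f_1\in H_1$. As $L'(x,y,\cdot)$ is non-decreasing,
$L'_{f_1}u\le L'_gu$ pointwise. We subtract (\ref{foc}) from (\ref{def.g}), and then
use this inequality, (\ref{mass}), and Assumption \ref{ass.smooth}:
\begin{align}
\hnorm{u}^2
&=\int(L'_{f_1}-L'_{f_2})u\,d\mu_1+\int L'_{f_2}u\,d(\mu_1-\mu_2)\label{key}\\
&\le\int(L'_g-L'_{f_2})u\,d\mu_1+|L|_1\Delta\inorm{u}\nonumber\\
&\le\Bigl(\frac{|L'|_1}{2\lb_1}\inorm{g-f_2}+|L|_1\Delta\Bigr)\inorm{u}.\nonumber
\end{align}
Since $\inorm{u}^2\le\kappa^2\hnorm{u}^2$, it follows that
$\inorm{g-f_1}\le\frac{r}{\lb_1}\inorm{g-f_2}+\kappa^2|L|_1\Delta$. The triangle
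inequality and (\ref{close}) give (\ref{main}).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor.cxz}}]
With $\lb:=\min\{\lb_1,\lb_2\}>r$, the three coefficients in (\ref{main}) satisfy
\[
\frac{\kappa^2|L|_1}{\lb_1}\le\frac{\kappa^2|L|_1}{r}=c_1,\qquad
\frac{\kappa^2|L|_1}{2\lb_1\lb_2}\le\frac{\kappa^2|L|_1}{r^2}=c_2,\qquad
\frac{|L|_1}{2\lb_2}\Bigl(1+\frac{r}{\lb_1}\Bigr)
\le\frac{|L|_1(\lb+r)}{2\lb^2}\le c_3,
\]
the last one because $(\lb+r)(\lb-r)\le\lb^2$.
\end{proof}

This completes the proof of the total stability theorem. The remaining proofs
concern the supplements.

\begin{proof}[\textbf{Proof of Remark \ref{rem.sharp}}]
At every point, $L'_{f_1}-L'_{f_2}=\theta(f_1-f_2)$ for some $\theta\in[0,|L'|_1]$,
and $(f_1-f_2)(g-f_1)\le\frac14(g-f_2)^2$. The first integral in (\ref{key}) is
therefore at most $|L'|_1\inorm{g-f_2}^2/(8\lb_1)$. Hence
$\inorm{u}^2\le A^2+B\inorm{u}$ with $A:=\frac12\sqrt{r/\lb_1}\,\inorm{g-f_2}$ and
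$B:=\kappa^2|L|_1\Delta$. This forces $\inorm{u}\le A+B$, and we conclude as before.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.nested}}]
For $w\in H_j$ and $0<t\le1$, convexity gives
$L_{f_j+tw}-L_{f_j}\le t(L_{f_j+w}-L_{f_j})$. Compare the objective in
(\ref{def.svm}) at $f_j+tw$ and at $f_j$, divide by $2\lb_jt$, and let $t\to0$.
This yields a substitute for (\ref{foc}), namely
\begin{equation}\label{vi}
-\langle f_j,w\rangle_{H_j}\le\int(L_{f_j+w}-L_{f_j})\,d\mu_j,\qquad w\in H_j.
\end{equation}
Put $u:=f_2-f_1\in H_1$. The inclusion $H_2\subseteq H_1$ is continuous by the
closed graph theorem, so there is $v\in H_2$ with
$\langle w,v\rangle_{H_2}=\langle w,u\rangle_{H_1}$ for all $w\in H_2$. In
particular, $u(x)-v(x)=\langle k_1(\cdot,x)-k_2(\cdot,x),u\rangle_{H_1}$, whence
$\inorm{u-v}\le\eta\hnorm{u}$. We apply (\ref{vi}) with $j=1$, $w=u$ and with $j=2$,
$w=-v$, and then (\ref{mass}):
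\begin{align*}
\hnorm{u}^2=\langle f_2,v\rangle_{H_2}-\langle f_1,u\rangle_{H_1}
&\le\int(L_{f_2-v}-L_{f_1})\,d\mu_2+\int(L_{f_2}-L_{f_1})\,d(\mu_1-\mu_2)\\
&\le\frac{|L|_1}{2\lb_2}\inorm{u-v}+|L|_1\Delta\inorm{u}\\
&\le\Bigl(\frac{|L|_1}{2\lb_2}\,\eta+\kappa|L|_1\Delta\Bigr)\hnorm{u}.\qedhere
\end{align*}
\end{proof}

\subsection{Appendix C: Proofs for Section \ref{pair}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.pair}}]
Put $\mu_j:=(\rP_j\otimes\rP_j)/(2\lb_j)$. The identity
\[
\rP_1\otimes\rP_1-\rP_2\otimes\rP_2
=(\rP_1-\rP_2)\otimes\rP_1+\rP_2\otimes(\rP_1-\rP_2)
\]
shows that passing to products at most doubles the total variation distance. So
(\ref{mass}) holds with $\tilde\Delta$ in place of $\Delta$. Let now
$L_f:=L(x,y,\tilde x,\tilde y,f(x),f(\tilde x))$. Then
$|L_g-L_f|\le2|L|_1\inorm{g-f}$, and the proof of Theorem \ref{thm.nested} with
$2|L|_1$ in place of $|L|_1$ gives (ii).

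For (i), read $L'_fu$ as the derivative of $L_{f+tu}$ at $t=0$, that is, as
$D_5L\cdot u(x)+D_6L\cdot u(\tilde x)$ with both partial derivatives taken at
$(x,y,\tilde x,\tilde y,f(x),f(\tilde x))$. This is linear in $u$, and (\ref{foc})
holds as before. The Lipschitz conditions and convexity give
\[
|L'_fu|\le2|L|_1\inorm{u},\qquad
|L'_gu-L'_fu|\le2d_L\inorm{g-f}\inorm{u},\qquad
L'_f(g-f)\le L'_g(g-f).
\]
The proof of Theorem \ref{thm.main} uses nothing else about the loss. Hence
(\ref{main}) holds with $(2|L|_1,2d_L,\tilde\Delta)$ in place of
$(|L|_1,|L'|_1,\Delta)$, which is (i).
\end{proof}

\end{document}
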